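\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Finite Termination of a Copositivity Test]
{A Short Proof of Finite Termination for a Semidefinite Copositivity Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15A69, 15B48, 90C22, 90C23}
\keywords{copositivity, tensor, semidefinite relaxation, finite convergence}

\begin{abstract}
Nie, Yang and Zhang showed that finitely many semidefinite programs
decide whether a given symmetric matrix or tensor is copositive.
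Their proof depends on a theorem that decomposes the critical ideal,
builds a certificate on each piece, and glues the certificates together.
We prove their full result without any decomposition.
One differentiation shows that the objective satisfies a univariate
polynomial equation modulo the optimality conditions.
Finite convergence then follows from an inequality in one variable.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Copositive matrices and tensors}

Let $\mA$ be a real symmetric tensor of order $m\ge1$ and dimension $n$.
Throughout the paper, $f$ denotes its form
\[
f(x):=\sum_{1\le i_1,\ldots,i_m\le n}\mA_{i_1\ldots i_m}x_{i_1}\cdots x_{i_m}.
\]
One calls $\mA$ {\it copositive} when $f(x)\ge0$ for all $x\ge0$ \cite{Qi}.
Matrices are the case $m=2$, where deciding copositivity is already
co-NP-complete \cite{MK}. Lasserre's relaxations \cite{Las} give lower bounds
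converging to the minimum of $f$ on the standard simplex.
On the boundary of the copositive cone this minimum is zero,
so a bound certifies copositivity only if it is exact.

\subsection{Finite convergence}

Nie, Yang and Zhang \cite{NYZ} added the optimality conditions to the
relaxations. They proved that the bounds then become exact at a finite order,
and that a second semidefinite program eventually finds a point $u\ge 0$ with
$f(u)<0$ if there is one.

They obtain exactness from a theorem of Nie \cite[Theorem~3.3]{Tight},
which builds on work of Demmel, Nie and Powers \cite{DNP}.
Its proof uses primary decomposition, Hilbert's Nullstellensatz,
the Krivine--Stengle Positivstellensatz and Putinar's theorem.
Later results of this kind also decompose the critical set and glue
certificates; see \cite{Mai,HNWX} and the recent copositivity test over the
semidefinite cone by Huang and Xie \cite{HX}.
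For the point $u$, the proof in \cite{NYZ} invokes convergence theorems
for optimizers from \cite{Sch,Flat}.

\subsection{Contributions}

We give a simpler proof of all parts of the theorem of \cite{NYZ},
for the same algorithm. The idea is to treat $f$ itself as the only variable.
The optimality equations imply $\phi(f)=0$ for some nonzero $\phi\in\R[t]$.
Just below the minimum $v^*$ there is an interval $[c,v^*)$ free of roots of
$\phi$. Hence, for each $\gamma<v^*$, there is a constant $C$ with
\[
t-\gamma+C\phi(t)^2\ge0\qquad(t\ge c).
\]
The degree of this polynomial does not depend on $\gamma$.
So one certificate for the crude bound $f\ge c$ yields certificates for all
the bounds $f\ge\gamma$ at a single order.

Of the four tools listed above, only Putinar's theorem remains,
and only for the simplex. Section~2 fixes notation and recalls standard facts.
The theorem is stated and proved in Section~3 and illustrated in Section~4.
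Section~5 compares the proof with earlier ones and, for completeness,
derives the case of Putinar's theorem that we use.

\section{Preliminaries}

Write $e$ for the all-ones vector, $e_i$ for the coordinate vectors, and
\[
\Delta:=\{x\in\R^n: e^Tx=1,\ x\ge0\}.
\]
Let $\N^n_d:=\{\alpha\in\N^n:|\alpha|\le d\}$ and
$[x]_d:=(x^\alpha)_{\alpha\in\N^n_d}$.
A vector $y\in\R^{\N^n_{2k}}$ acts linearly on polynomials of degree at most
$2k$ by $\ip{x^\alpha}{y}:=y_\alpha$. Its localizing and moment matrices are
\[
L^{(k)}_q[y]:=\big(\ip{q\,x^{\alpha+\beta}}{y}\big)_{|\alpha|,|\beta|\le
k-\lceil\deg(q)/2\rceil},\qquad M_k[y]:=L_1^{(k)}[y].
\]
If $\deg q>2k$, the matrix is empty and imposes no constraint.
The condition $L_q^{(k)}[y]\succeq0$ says that $\ip{qa^2}{y}\ge0$ whenever
$\deg(qa^2)\le2k$. The condition $L_q^{(k)}[y]=0$ gives $\ip{qa}{y}=0$
whenever $\deg(qa)<2k$.

For $k\ge1$, let $Y_k$ be the set of $y\in\R^{\N^n_{2k}}$ with $y_0=1$ and
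\[
M_k[y]\succeq0,\quad L^{(k)}_{1-\|x\|^2}[y]\succeq0,\quad
L^{(k)}_{x_i}[y]\succeq0\ \ (1\le i\le n),\quad L^{(k)}_{e^Tx-1}[y]=0.
\]
If $u\in\Delta$, then $[u]_{2k}\in Y_k$. If $y\in Y_k$, the top left entries
of these matrices show that $(y_{e_1},\ldots,y_{e_n})\in\Delta$.
With $\Sigma$ the cone of sums of squares in $\R[x]$, put
\[
Q:=\Sigma+(1-\|x\|^2)\Sigma+x_1\Sigma+\cdots+x_n\Sigma+(e^Tx-1)\R[x].
\]
Fix $q\in Q$ and $D\in\N$. Multiplying one representation of $q$ by $a^2$
shows that, for all large $k$,
\begin{equation}\label{eq:dual}
\ip{qa^2}{y}\ge0\quad\text{for all $y\in Y_k$ and all $a\in\R[x]$ with
$\deg a\le D$.}
\end{equation}

As in \cite{NYZ}, the ball constraint makes $Y_k$ compact.
Indeed, consider the identities
\begin{equation}\label{eq:ball}
\begin{aligned}
a^2-(x_ia)^2&=(1-\|x\|^2)a^2+\textstyle\sum_{j\ne i}(x_ja)^2,\\
2(1\pm ab)&=(1-a^2)+(1-b^2)+(a\pm b)^2.
\end{aligned}
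\end{equation}
For $y\in Y_k$, the first gives $\ip{a^2}{y}\le1$ for all monomials $a$ of
degree at most $k$, by induction on the degree.
The second then gives $|y_\alpha|\le1$ for all $|\alpha|\le2k$.

We use two classical representations of positive polynomials.

\begin{theorem}[Putinar \cite{Put}, for the simplex]\label{thm:put}
Every polynomial that is strictly positive on $\Delta$ belongs to $Q$.
\end{theorem}

\begin{lemma}[see {\cite[Part~VI]{PS}}]\label{lem:half}
If $\psi\in\R[t]$ has degree at most $2d$ and $\psi\ge0$ on $[c,\infty)$, then
$\psi=a_1^2+a_2^2+(t-c)(b_1^2+b_2^2)$ with $a_j,b_j\in\R[t]$ of degree at
most $d$.
\end{lemma}

\begin{proof}
The polynomial $\psi(c+s^2)$ is nonnegative on $\R$, so it equals
$r_1(s)^2+r_2(s)^2$ with $\deg r_j\le2d$.
Write $r_j(s)=a_j(c+s^2)+s\,b_j(c+s^2)$ and take even parts.
\end{proof}

\section{Completeness of the semidefinite algorithm}

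Let $v^*$ be the minimum of $f$ on $\Delta$, and let $S$ be the set of
minimizers. By homogeneity, $\mA$ is copositive exactly when $v^*\ge0$.
The Lagrange multiplier expressions of \cite{Tight,NYZ} are
\[
p_i:=\frac{\partial f}{\partial x_i}-mf\qquad(1\le i\le n).
\]
For $k\ge m_0:=\lceil m/2\rceil$ and $\xi\in\R^{\N^n_m}$,
the two semidefinite programs of \cite{NYZ} are
\begin{gather}
v_k:=\min\big\{\ip{f}{y}:\ y\in Y_k,\ L^{(k)}_{x_ip_i}[y]=0,\
L^{(k)}_{p_i}[y]\succeq0\ \ (1\le i\le n)\big\},\label{sdp:bound}\\
\min\big\{\ip{\xi^T[x]_m}{y}:\ y\in Y_k,\
L^{(k)}_{v_k-f}[y]\succeq0\big\}.\label{sdp:point}
\end{gather}

\begin{alg}[{\cite[Algorithm~3.1]{NYZ}}]\label{alg}
Pick a generic $\xi\in\R^{\N^n_m}$. For $k=m_0,m_0+1,\ldots$, do the following.
\begin{itemize}
\item[Step 1:] Compute $v_k$. If $v_k\ge0$, report ``copositive'' and stop.
\item[Step 2:] If \eqref{sdp:point} is infeasible, pass to the next $k$.
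Otherwise take any optimizer $\hat y$.
\item[Step 3:] Put $u:=(\hat y_{e_1},\ldots,\hat y_{e_n})$.
If $f(u)<0$, report ``not copositive'' and stop.
\end{itemize}
\end{alg}

\begin{theorem}[{Nie, Yang and Zhang \cite[Theorem~3.2]{NYZ}}]\label{thm:main}
Let $\mA$ be any real symmetric tensor.
\begin{itemize}
\item[(i)] For each $k\ge m_0$, the program \eqref{sdp:bound} is feasible and
its minimum is attained. For all large $k$, one has $v_k=v^*$.
\item[(ii)] For each $k\ge m_0$, the minimum in \eqref{sdp:point} is attained
whenever that program is feasible.
\item[(iii)] If $\mA$ is copositive, Algorithm~\ref{alg} stops at a finite
order with $v_k\ge0$.
\item[(iv)] If $\mA$ is not copositive, then for Lebesgue almost every $\xi$
it stops at a finite order with a point $u\in\Delta$ such that $f(u)<0$.
\end{itemize}
\end{theorem}

The proof needs one algebraic fact. Let $I\subseteq\R[x]$ be the ideal
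generated by $e^Tx-1,\ x_1p_1,\ldots,x_np_n$.

\begin{lemma}\label{lem:alg}
There is a nonzero $\phi\in\R[t]$ with $\phi(f)\in I$.
\end{lemma}

\begin{proof}
We claim that $I$ and $f-t$ generate the unit ideal of $\R(t)[x]$.
If not, they lie in a maximal ideal. The quotient by it is a field
$K=\R(t)(w_1,\ldots,w_n)$ in which
\[
e^Tw=1,\qquad w_ip_i(w)=0\ \ (1\le i\le n),\qquad f(w)=t.
\]
In characteristic zero, a derivation of a field extends to every finitely
generated extension field, by implicit differentiation
\cite[Chapter~VIII, \S5]{Lang}. Extend $d/dt$ to a derivation $a\mapsto a'$
of $K$. For each $i$, either $p_i(w)=0$ or $w_i=0$, and in both cases
$p_i(w)w_i'=0$. The chain rule now gives the contradiction
\[
1=f(w)'=\sum_{i=1}^n\big(p_i(w)+mf(w)\big)w_i'=mt\,(e^Tw)'=0.
\]
This proves the claim. Clearing denominators in a representation of $1$,
we find a nonzero $\phi(t)$ in the ideal of $\R[t,x]$ generated by $I$ and
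$f-t$. Now substitute $t=f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $u\in S$. By Euler's identity $u^T\nabla f(u)=mf(u)$, we have
$p_i(u)=\nabla f(u)^T(e_i-u)$ and $\sum_iu_ip_i(u)=0$.
Minimality of $u$ gives $p_i(u)\ge0$, so every $u_ip_i(u)$ vanishes.
Hence $[u]_{2k}$ is feasible for \eqref{sdp:bound}, and $v_k\le v^*$.
The feasible set is a closed subset of the compact set $Y_k$,
so the minimum is attained.

Take $\phi$ from Lemma~\ref{lem:alg}. Its degree $d$ is positive, since
evaluation at $u$ gives $\phi(v^*)=0$.
Choose $c<v^*$ such that $\phi$ has no root in $[c,v^*)$.
Then $\phi(f)^2\in I$, and $f-c\in Q$ by Theorem~\ref{thm:put}.
By the equality constraints and \eqref{eq:dual}, for all large $k$,
every feasible $y$ of \eqref{sdp:bound} satisfies
\begin{equation}\label{eq:three}
\ip{\phi(f)^2}{y}=0,\qquad \ip{a(f)^2}{y}\ge0,\qquad
\ip{(f-c)\,a(f)^2}{y}\ge0
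\end{equation}
for all $a\in\R[t]$ of degree at most $d$. Fix such $k$ and $y$.

Let $c<\gamma<v^*$. As $\phi$ has no root in $[c,\gamma]$, there is $C>0$
with $C\phi^2\ge\gamma-c$ on that interval. Then
\[
\psi(t):=t-\gamma+C\phi(t)^2
\]
is nonnegative on $[c,\infty)$ and has degree $2d$.
Lemma~\ref{lem:half} and \eqref{eq:three} give
\[
0\le\ip{\psi(f)}{y}=\ip{f}{y}-\gamma.
\]
Letting $\gamma$ increase to $v^*$, we get $\ip{f}{y}\ge v^*$.
Thus $v_k=v^*$.

\smallskip
(ii) The feasible set of \eqref{sdp:point} is also a closed subset of $Y_k$.

\smallskip
(iii) The point $u$ in Step~3 always lies in $\Delta$, so the algorithm cannot
stop there. By (i), $v_k=v^*\ge0$ for large $k$, so it stops in Step~1.

\smallskip
(iv) Here $v_k\le v^*<0$, so the algorithm cannot stop in Step~1.
The function $\omega(\xi):=\min_{x\in S}\xi^T[x]_m$ is finite and concave,
hence differentiable almost everywhere \cite[Theorem~25.5]{Rock}.
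Fix a point $\xi$ of differentiability, and let $u^*\in S$ attain
$\omega(\xi)$. The nonnegative function
$\zeta\mapsto\zeta^T[u^*]_m-\omega(\zeta)$ vanishes at $\xi$, so
$[u^*]_m=\nabla\omega(\xi)$. This determines $u^*$. Therefore
\[
h:=\xi^T[x]_m-\omega(\xi)
\]
is zero at $u^*$ and positive on the rest of $S$.

Choose $r>0$ such that $f(x)<0$ whenever $\|x-u^*\|\le r$.
There are $C_1,C_2>0$ with
\[
q:=r^2-\|x-u^*\|^2+C_1h+C_2(f-v^*)>0\quad\text{on }\Delta.
\]
Indeed, suppose that $a,b$ are continuous on a compact set, $b\ge0$,
and $a>0$ wherever $b=0$. Then $b$ is bounded away from zero on $\{a\le0\}$,
so $a+Cb>0$ for large $C$. Apply this first on $S$ with $b=h$,
and then on $\Delta$ with $b=f-v^*$.

By (i), Theorem~\ref{thm:put} and \eqref{eq:dual}, for all large $k$ we have
$v_k=v^*$ and $\ip{q}{y}\ge0$ on $Y_k$.
Then $[u^*]_{2k}$ is feasible for \eqref{sdp:point}, so every optimizer
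$\hat y$ has $\ip{h}{\hat y}\le h(u^*)=0$.
Feasibility of $\hat y$ gives $\ip{f-v^*}{\hat y}\le0$.
Since $\ip{q}{\hat y}\ge0$, it follows that $\ip{\|x-u^*\|^2}{\hat y}\le r^2$.
The point $u\in\Delta$ of Step~3 has $u_i=\ip{x_i}{\hat y}$, so
\[
\|u-u^*\|^2=\ip{\|x-u^*\|^2}{\hat y}-\ip{\|x-u\|^2}{\hat y}\le r^2.
\]
Hence $f(u)<0$, and the algorithm stops.
\end{proof}

\begin{remark}
The proof of exactness does not use the constraints
$L^{(k)}_{p_i}[y]\succeq0$, and the proof of (iv) uses only the top left entry
of $L^{(k)}_{v_k-f}[y]$. So the theorem stays true if the former are deleted
and the latter constraint is weakened to $\ip{f}{y}\le v_k$.
The order at which the algorithm stops may change.
\end{remark}

\section{Examples}

The first example shows the role of the number $c$.

\begin{example}
Let $f=3x_1^2+2x_1x_2$. On the line $x=(s,1-s)$ we have
$f=s^2+2s$ and $x_1p_1=-x_2p_2=2s(1-s^2)$.
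Thus $v^*=0$, and we may take $\phi(t)=t(t+1)(t-3)$.
The root $-1$ comes from the critical point $(-1,2)$, which lies outside
$\Delta$. The choice $c=-1/2$ cuts it off. Since $\phi(t)^2\ge t^2$ on $[c,0]$,
the polynomial $t+\epsilon+\phi(t)^2/(4\epsilon)$ is nonnegative on
$[c,\infty)$ for every $\epsilon>0$. As $\epsilon\to0$, its coefficients grow
but its degree stays $6$.
\end{example}

The second shows that some $\xi$ must be excluded in (iv).

\begin{example}
Let $f=-(x_1-x_2)^2$, so that $v^*=-1$ and $S=\{e_1,e_2\}$. The identity
\[
f+1=2(1-\|x\|^2)+(e^Tx-1)^2+2(e^Tx-1)
\]
gives $v_k=-1$ for all $k\ge1$. For $\xi=0$, the vector
$\hat y=\frac12([e_1]_{2k}+[e_2]_{2k})$ is optimal for \eqref{sdp:point}
at every order. It yields $u=(\frac12,\frac12)$, where $f(u)=0$.
\end{example}

\section{Conclusions and discussions}

Exactness in Theorem~\ref{thm:main} follows from two facts:
$f$ is algebraic modulo the equality constraints, and every strict lower bound
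for $f$ has a certificate. Like the proof in \cite{NYZ},
ours gives no explicit bound on the stopping order.

\subsection*{Comparison with earlier proofs}

The case of \cite[Theorem~3.3]{Tight} used in \cite{NYZ} starts from the
finiteness of the set of critical values \cite[Lemma~3.3]{DNP}
and splits $I$ by primary decomposition.
The piece below the minimum is handled by the theorems of Krivine--Stengle and
Putinar. The other pieces are handled by the Nullstellensatz and truncated
square-root series. The certificates are then glued by a partition of unity
modulo $I$. Here Lemma~\ref{lem:alg} and the polynomial $\psi$ replace this
whole construction. Nie's theorem does, however, cover more general
constraints than ours.

The closest earlier argument that we know is Case~III in the proof of the same
theorem, which assumes a polynomial separating the feasible set from the
critical points of lower value. It avoids primary decomposition.
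It still uses \cite[Lemma~3.3]{DNP}, interpolation at the critical values and
the Krivine--Stengle theorem. It ends with Nie's observation that
$1+t+Ct^{2\ell}$ is a sum of squares for large $C$ \cite[Lemma~2.1]{Real}.
Our $\psi$ is a variant of that device. Putting $\phi^2$ in place of
$t^{2\ell}$, and working on a half-line, removes the need for both the
interpolation and the Krivine--Stengle theorem.

Lemma~\ref{lem:alg} is an ideal-theoretic form of the known finiteness of
critical values, and its proof adapts the standard derivation argument for the
algebraic Sard theorem. Part (iv) keeps the plan of \cite{NYZ},
which is to show that $u$ approaches a generically unique point $u^*$.
The uniqueness argument is standard convex analysis.
The single polynomial $q$ replaces the convergence theorems of \cite{Sch,Flat}.

\subsection*{Putinar's theorem on the simplex}

A reader who accepts Theorem~\ref{thm:put} can skip this subsection.
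Putinar's theorem is derived from P\'olya's theorem in \cite{Sch,Ave}.
For the simplex, this can be done quickly by summing over sign changes.

\begin{proof}[Proof of Theorem~\ref{thm:put}]
The cone $Q$ is closed under multiplication by squares,
and we may compute modulo $e^Tx-1$. By \eqref{eq:ball}, $1\pm x^\alpha\in Q$
for all $\alpha$. So each polynomial $g$ has $C-g\in Q$ for large $C$.

Let $q>0$ on $\Delta$. For small $\eta\in(0,\frac1{2n})$, the polynomial
$q\big(\frac{w-\eta e}{1-n\eta}\big)-\eta$ is positive for $w\in\Delta$.
Homogenize it with powers of $e^Tw$ to a form $F(w)$ of even degree.
The coefficient of $w^\alpha$ in $G:=(e^Tw)^{2N}F$ is a positive multiple of
$F(\alpha/|\alpha|)+O(1/N)$, uniformly over $|\alpha|=\deg G$.
So $G$ has nonnegative coefficients for large $N$;
this is P\'olya's theorem \cite{Pol}.

Put $z:=(1-n\eta)x+\eta e$, so that $e^Tz=1$ and $F(z)=q-\eta$.
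For $s\in\{\pm1\}^n$, write $sz:=(s_1z_1,\ldots,s_nz_n)$.
In $\sum_sG(sz)$, all monomials in $z$ with an odd exponent cancel,
so this sum lies in $\Sigma$. The terms $s=\pm e$ contribute $2(q-\eta)$.

For any other $s$, put $\ell:=s^Tz$ and $\theta:=1-2\eta$.
Each of $1\pm\ell$ is twice a nonempty sum of $z_i$'s, and $z_i-\eta\in Q$.
Hence $\theta\pm\ell\in Q$, and
\[
2\theta(\theta^2-\ell^2)
=(\theta-\ell)^2(\theta+\ell)+(\theta+\ell)^2(\theta-\ell)\in Q.
\]
Multiplying by $\sum_{j=0}^{N-1}\theta^{2(N-1-j)}\ell^{2j}$ gives
$\theta^{2N}-\ell^{2N}\in Q$. Choose $C>0$, independent of $N$,
with $C-F(sz)\in Q$ for all $s$. Then
\[
C\theta^{2N}-G(sz)=C(\theta^{2N}-\ell^{2N})+\ell^{2N}\big(C-F(sz)\big)\in Q.
\]
Adding these $2^n-2$ polynomials to $\sum_sG(sz)$ yields
$2(q-\eta)+(2^n-2)C\theta^{2N}\in Q$.
Since $0<\theta<1$, taking $N$ large gives $q\in Q$.
\end{proof}

\end{document}
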